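# Common Directions for All Regularization Parameters: the Matrix-vector Complexity of an L2-regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The common-directions method for L2-regularized empirical risk minimization (ERM) stores a set of directions together with their products with the data matrix $X$. This information remains valid when the regularization parameter $C$ changes. We ask how many products with $X$ and $X^T$ are needed to obtain a model of small relative objective error $\epsilon$ for *every* $C\in[\bar C/2,\bar C]$. For nonnegative convex losses with 1-Lipschitz derivatives, and $\kappa,\tau\ge2$, we determine the worst case up to constants. It is $\Theta(\sqrt{\kappa/\epsilon})$ if $\bar C\|X\|_2^2\le\kappa$. If $\bar C\|X\|_F^2\le\tau$, it is $\Theta((\tau/\epsilon)^{1/3}+\epsilon^{-1/2})$ for deterministic algorithms and $\Theta((\tau/\epsilon)^{1/3})$ for randomized ones. For logistic regression on $l$ instances in the unit ball, with $\bar C=1$ and $\epsilon$ below a constant multiple of $l^{-7/6}$, it is $l^{2/3}$ up to powers of $\log(l/\epsilon)$. All upper bounds are attained by a common-directions method with exact subspace minimization.

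## 1 Introduction

In distributed training of linear models, the expensive operations are the products with the data matrix. Each one reads all the data, and when instances are split across machines, each product with $X^T$ also communicates a vector as long as the model. Lee et al. [12] economize on these operations by keeping a matrix $P$ of directions along with $XP$ and $P^TP$. The objective can then be minimized over the column space of $P$ without touching $X$.

Their analysis and experiments fix $C$, whereas in practice it must be selected from a range. Notice that $XP$ and $P^TP$ describe the restricted problem for all values of $C$ at once. Directions can therefore be common to different parameters as well as to different iterations. This suggests a question: how many products does it take to solve the problem for a whole interval of $C$?

For the squared loss, one Krylov subspace serves all parameters [6]. For other losses, about $\epsilon^{-1/2}$ grid points suffice [7, 15], and one can multiply this number by the cost of one solve. We know of no lower bound on the total number of products beyond those for a single problem. Our contributions are as follows.

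1. For general smooth losses, we give matching upper and lower bounds. Although each single problem can be solved at a linear rate, the worst-case rate for the interval is sublinear.
2. Under a bound on $\|X\|_2$, sharing directions cannot improve on a warm-started grid search. Under a bound on $\|X\|_F$, which is what normalized instances provide, it reduces the leading term from $\tau^{1/3}\epsilon^{-1/2}$ to $(\tau/\epsilon)^{1/3}$.
3. At high accuracy, adding random columns to $P$ gives a polynomial improvement over every deterministic algorithm.
4. For logistic regression with normalized instances and $\bar C=1$, a highly accurate path costs about $l^{2/3}$ products, while about $l^{1/3}$ suffice for one parameter.

Section 2 describes the method, and Section 3 gives the bounds for general losses. Section 4 treats logistic regression. Related works are discussed in Section 5, and Section 6 concludes. The proofs are in the supplementary material after the references.

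## 2 Our Method

Let $X\in\mathbf R^{l\times n}$ have rows $x_i^T$, and consider

$$\min_{w\in\mathbf R^n}\quad f_C(w)\equiv\frac12\|w\|^2+C\sum_{i=1}^l\xi_i(x_i^Tw),\qquad C\in[\bar C/2,\bar C].\tag{2.1}$$

We write $w_C^*$ and $f_C^*$ for the solution and the optimal value, and $\xi'(z)$ for the vector with entries $\xi_i'(z_i)$. A map $C\mapsto\hat w(C)$ is an *$\epsilon$-path* if

$$f_C(\hat w(C))-f_C^*\le\epsilon f_C^*,\qquad\forall C\in[\bar C/2,\bar C].$$

This is the relative error used in the experiments of [12]. A wider range of $C$ can be covered by several such intervals.

**2.1 The Common-directions Method.** Suppose $P$ has orthonormal columns and $U=XP$ is stored. The minimizer of $f_C$ over the column space of $P$ is $w_P(C)=Pt$, where $t$ solves

$$\min_t\quad\frac12\|t\|^2+C\sum_{i=1}^l\xi_i((Ut)_i).\tag{2.2}$$

The method of [17] alternates between solving (2.2) approximately and adding the new gradient to $P$. The method of [12] takes one Newton step and keeps only recent directions. We solve (2.2) exactly and keep all directions. The new gradient is then orthogonal to the columns of $P$.

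**2.2 The Proposed Method.** Algorithm 1 sweeps through a grid of parameters without resetting $P$. Afterwards, $w_P(C)$ is available for every $C$, on or off the grid, with no further access to $X$. We call one product with $X^T$ followed by one with $X$ a *round*.

> **Algorithm 1:** Common directions for a regularization path
>
> Given $C_0<\dots<C_N$ in $[\bar C/2,\bar C]$, $\delta\in(0,1]$, an initial $P$ (empty by default), and $U=XP$
>
> **for** $C=C_0,\dots,C_N$, set $S=0$ and **repeat**
>
> 1. Obtain $w=w_P(C)$ and $Xw$ from (2.2).
> 2. Compute $g=w+CX^T\xi'(Xw)$. If $g=0$, go to the next $C$.
> 3. Append $q=g/\|g\|$ to $P$ and $Xq$ to $U$.
> 4. Set $S=S+\|g\|^{-2}$. If $Sf_C(w)\ge4/\delta$, go to the next $C$.
>
> **return** the map $C\mapsto w_P(C)$

The stopping condition combines all gradients seen at the current $C$. We will show that it certifies the accuracy of $w$ without any problem constants.

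**2.3 Cost Analysis.** With the instance-wise split of [12], a round reads the data twice and needs one *allreduce* of length $n$. When $P$ has $k$ columns, the storage is $O(k(n+l))$ in total, and each Newton step for (2.2) communicates $O(k^2)$ numbers. Our bounds count rounds and do not charge for solving (2.2).

## 3 Convergence Analysis

ASSUMPTION 1. *Each $\xi_i$ is nonnegative and convex, and has a 1-Lipschitz derivative.*

Throughout, $\kappa,\tau\ge2$ denote bounds

$$\bar C\|X\|_2^2\le\kappa,\qquad\bar C\|X\|_F^2\le\tau.$$

One may always take $\kappa\le\tau$. We exclude the trivial case $f_C^*=0$, in which $w=0$ is optimal for all $C$.

THEOREM 3.1. *Under Assumption 1, Algorithm 1 leaves each grid point $C$ with $f_C(w)-f_C^*\le\delta f_C^*$. Let $d_C$ be the distance from $w_C^*$ to the column space of $P$ when $C$ is first reached, and let*

$$B=\sum_{C\in\{C_0,\dots,C_N\}}\left(5+\min\left\{d_C\sqrt{\frac2{\delta f_C^*}},\ \log\frac{2+\kappa}\delta\right\}\right).$$

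*The total number of rounds is at most $\min\{B\sqrt{1+\kappa},\ B+B^{2/3}\tau^{1/3}\}$.*

The exponent $2/3$ is the benefit of sharing. Directions generated for different parameters are mutually orthogonal, so the curvatures of the loss along all of them add up to at most $\tau$.

THEOREM 3.2. *Let Assumption 1 hold and $\epsilon\in(0,1)$.*

*(a) With $N=\lceil\sqrt{6/\epsilon}\rceil$, $C_j=\frac{\bar C}2(1+j/N)$ and $\delta=N^{-2}$, Algorithm 1 returns an $\epsilon$-path in*

$$O\left(\min\left\{\sqrt{\kappa/\epsilon},\ (\tau/\epsilon)^{1/3}+\epsilon^{-1/2}\right\}\right)\ \text{rounds}.$$

*(b) Given $\tau$, there are a grid, a tolerance and a random initial $P$ for which Algorithm 1, with probability at least $0.9$, returns an $\epsilon$-path in $O((\tau/\epsilon)^{1/3})$ rounds, including the initialization.*

We next show that these bounds are optimal. A *product algorithm* knows the losses, the dimensions and all parameters, and has unlimited memory and computation. It accesses $X$ only through adaptively chosen products $Xw$ and $X^Tv$. Once its budget of products is spent, it must specify $\hat w(C)$ for all $C$. This model includes the common-directions, L-BFGS and truncated Newton methods compared in [12], with any warm-start strategy.

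THEOREM 3.3. *There is a universal $c>0$ with the following property. Let $\kappa,\tau\ge2$ and $0<\epsilon\le c$. Suppose a product algorithm returns an $\epsilon$-path with probability at least $2/3$ on every problem that satisfies Assumption 1 and the stated norm bound. Then its budget, in some dimension, is at least*

*(a) $c\sqrt{\kappa/\epsilon}$ under $\bar C\|X\|_2^2\le\kappa$;*

*(b) $c(\tau/\epsilon)^{1/3}$ under $\bar C\|X\|_F^2\le\tau$;*

*(c) $c\,\epsilon^{-1/2}$ under $\bar C\|X\|_F^2\le\tau$, if the algorithm is deterministic.*

The hard problems have piecewise quadratic losses that differ between instances. In the main construction, as $C$ moves, the path approximately solves one linear system for about $\epsilon^{-1/2}$ unrelated right-hand sides. A volume argument shows that work on one of them is of little use for the others.

## 4 Application on Logistic Regression

We now consider $\xi_i(z)=\xi(z)\equiv\log(1+e^{-z})$, with the labels absorbed into the instances. This loss is analytic, and the dependence on $\epsilon$ becomes polylogarithmic.

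THEOREM 4.1. *Consider logistic regression with $\|x_i\|\le1$, $\tau=\bar Cl\ge2$ and $\epsilon\in(0,1)$. Let*

$$R=\sqrt{2\tau},\quad N=\left\lceil6R\log\frac{200R^3}{\sqrt\epsilon}\right\rceil,\quad C_j=\frac{\bar C}4\left(3-\cos\frac{j\pi}N\right),\quad\delta=\frac\epsilon{(8NR^2)^2}.$$

*Then Algorithm 1 returns an $\epsilon$-path in*

$$O\left(\tau^{2/3}\log^{4/3}(\tau/\epsilon)+\tau^{1/2}\log^2(\tau/\epsilon)\right)\ \text{rounds}.$$

THEOREM 4.2. *There is a universal $c>0$ such that the following holds for $\bar C=1$, $l\ge1/c$ and $0<\epsilon\le c\,l^{-7/6}$. Suppose a product algorithm returns an $\epsilon$-path with probability at least $2/3$ on every logistic regression problem with $l$ instances of norm at most one. Then its budget, in some dimension, is at least $c\,l^{2/3}$.*

For comparison, take $\bar C=1$ and ignore logarithms. Theorem 3.1 solves a single problem in $l^{1/3}$ rounds. Applying that bound separately at the $l^{1/2}$ nodes of Theorem 4.1 gives $l^{5/6}$. Sharing the directions lowers this to $l^{2/3}$, and no product algorithm has a smaller exponent.

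## 5 Related Works

The closest works study approximate regularization paths. Giesen et al. [7] showed that $\Theta(\epsilon^{-1/2})$ pieces are needed and suffice for piecewise constant paths of concavely parameterized problems. Ndiaye et al. [15] refined the grid size according to the regularity of the loss. These results count solves, not the products within them. Zhu and Liu [20] bound the total number of gradient or Newton steps of particular path-following methods, and warm start for linear classifiers is studied in [3]. The upper bound $O(\sqrt{\kappa/\epsilon})$ also follows from a warm-started accelerated method on a grid, so what is new in that case is the lower bound. Sharing a subspace is classical for ridge regression [6, 18]. Exploiting smooth dependence on a parameter is the idea behind reduced-basis methods [14] and the polynomial path models of [5].

For a single parameter, the common-directions method with multiple inner iterations has the optimal linear rate [17]. The potential in our proof of Theorem 3.1 is of the type used by Karimi and Vavasis [9]. Cube-root rates from trace bounds appear in Liu et al. [13]. Karmarkar et al. [10] amortize a Frobenius-norm budget over the subproblems of a matrix game, an idea closely related to our amortization over $C$. Our estimate for the logistic loss is a complex version of one by Bach [1].

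Lower bounds on products are known for a single linear system [2, 4] and a single matrix game [11, 19]. From Braverman et al. [2] we take the idea that the unexplored part of a Gaussian model keeps the same form. We combine it with a volume identity to obtain a bound proportional to the number of right-hand sides.

## 6 Conclusions

We determined how many products with the data matrix an L2-regularization path requires, up to constants for general smooth losses and up to logarithms for normalized logistic regression at high accuracy. Keeping the common directions across parameters attains these bounds. We have not determined whether the Frobenius-norm bounds can be attained with limited memory or with one Newton step per round. The lower bounds do not cover methods that access local data in other ways, such as by solving local subproblems.

---

# Supplementary Material

We repeatedly use $\|w_C^*\|^2\le2f_C^*$, the inequality $\|w-w_C^*\|^2\le2(f_C(w)-f_C^*)$, and the fact that $f_C^*$ is nondecreasing in $C$. Assumption 1 also gives

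$$\|\xi'(z)-\xi'(z')\|^2\le(\xi'(z)-\xi'(z'))^T(z-z').\tag{S.1}$$

An unmarked matrix norm is the spectral norm.

## I Proof of Theorem 3.1

Fix a grid point $C$, omit it from the notation, and number its iterations $j=0,1,\dots$. Let $V_j$ be the column space of $P$ after $j$ of these iterations, and define

$$e_j=\min_{V_j}f-f^*,\quad\Delta_j=e_j-e_{j+1},\quad d_j=\operatorname{dist}(w^*,V_j),\quad\phi_j=e_j+d_j^2/2.$$

If $g_j\ne0$, let $c_j=|q_j^Tw^*|$ and $L_j=1+\bar C\|Xq_j\|^2$. If $g_j=0$, then $w_j$ is optimal, and we set $L_j=1$.

Because $g_j\perp V_j$, we have $g_j^Tw_j=0$ and $c_j^2=d_j^2-d_{j+1}^2$. Strong convexity at $w_j$, and a step of length $\|g_j\|/L_j$ along $-q_j$, give respectively

$$\phi_j\le\|g_j\|c_j,\qquad\|g_j\|^2\le2L_j\Delta_j.\tag{S.2}$$

**Accuracy.** Suppose the loop stops at iteration $J$ with $e_J>0$, and let $s_j=2e_J+d_j^2$. For $j\le J$, (S.2) gives $s_j\le2\|g_j\|c_j$, so

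$$\frac1{s_{j+1}}-\frac1{s_j}\ge\frac{c_j^2}{s_j^2}\ge\frac1{4\|g_j\|^2}.$$

Summing yields $2e_J\le s_{J+1}\le4/S\le\delta(f^*+e_J)$. As $\delta\le1$, we get $e_J\le\delta f^*$.

**Number of rounds.** Let $J$ be any iteration that is reached. By (S.2),

$$L_j^{-1/2}\le\frac{\sqrt{2\Delta_j}}{\|g_j\|}\le\frac{\sqrt{2\Delta_j}\,c_j}{\phi_j}.\tag{S.3}$$

We bound $\sum_{j\le J}L_j^{-1/2}$ by splitting the indices into three groups.

The first group is the initial segment on which $e_{j+1}>\delta f^*$. Here $\Delta_j/\phi_j^2\le1/e_{j+1}-1/e_j$, so by Cauchy–Schwarz the group contributes at most $d_0\sqrt{2/(\delta f^*)}$. Also,

$$\sqrt{2\Delta_j}\,c_j\le\Delta_j+c_j^2/2=\phi_j-\phi_{j+1},\qquad\phi_0\le\tfrac{2+\kappa}2\|w^*\|^2\le(2+\kappa)f^*.$$

Each term is thus at most $\log(\phi_j/\phi_{j+1})$, and the group contributes at most $\log((2+\kappa)/\delta)$ as well.

The second group consists of the $j<J$ with $e_j\le\delta f^*$. Over it, $\sum\Delta_j\le\delta f^*$. Moreover $\sum\|g_j\|^{-2}<4/(\delta f^*)$, because the loop did not stop at $J-1$. By the first inequality of (S.3), the group contributes at most $\sqrt8$.

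At most two indices remain, and each contributes at most one. Since $L_j\le1+\kappa$, the loop terminates. Summing over the grid, the $K$ iterations of the whole run satisfy

$$\sum L_j^{-1/2}\le B.\tag{S.4}$$

This gives $K\le B\sqrt{1+\kappa}$. All directions of the run are orthonormal, so $\sum L_j\le K+\tau$. Hölder's inequality gives $K^3\le B^2(K+\tau)$. If $K\ge B$, then $(K-B)^3\le K^3-B^2K\le B^2\tau$. ∎

## II Proof of Theorem 3.2

Consider the uniform grid with $N$ intervals. Let $C\in[C_j,C_{j+1}]$, and put $r=C/C_j\in[1,1+1/N]$ and $F=f_C^*$. Write $w,w'$ for the solutions at $C,C_j$, and let $v=\xi'(Xw)$ and $v'=\xi'(Xw')$. The optimality conditions give

$$w=rw'-CX^T(v-v').\tag{S.5}$$

Together with (S.1), this implies

$$C\|v-v'\|^2+\|w-w'\|^2\le(r-1)\|w'\|\|w-w'\|.$$

Therefore,

$$\|w-w'\|\le\frac{\sqrt{2F}}N,\qquad\sqrt C\,\|v-v'\|\le\frac{\sqrt{2F}}{2N}.\tag{S.6}$$

The last iterate $\tilde w$ at $C_j$ satisfies $\|\tilde w-w'\|\le\sqrt{2\delta F}$.

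**Part (a).** With $\delta=N^{-2}$ we have $\|w-\tilde w\|\le2\sqrt{2F}/N$. Since $f_C=rf_{C_j}-\frac{r-1}2\|\cdot\|^2$,

$$f_C(\tilde w)-F\le r\delta F+(r-1)\|w\|\|w-\tilde w\|\le6F/N^2\le\epsilon F.$$

The final subspace contains $\tilde w$, so the output is an $\epsilon$-path. The first grid point contributes at most $5+2N$ to $B$, and each later one at most $9$. Hence $B=O(\epsilon^{-1/2})$, and Theorem 3.1 applies.

**Part (b).** Let $N=\lceil(50000\,\tau/\epsilon)^{1/3}\rceil$ and $\mu=4000\,\tau/N$. If $\mu>1$, then $1/\epsilon=O(\tau^2)$, and part (a) already gives the claim. Otherwise use the uniform grid and $\delta=\mu/N^2$. Let the initial $P$ be an orthonormal basis of the range of $X^T\Omega$, where $\Omega\in\mathbf R^{l\times2N}$ is standard Gaussian. This takes $2N$ rounds.

If $2N\ge\min\{l,n\}$, then $(I-PP^T)X^T=0$ almost surely. Otherwise [8, Theorem 10.6], with rank and oversampling both $N$, gives

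$$\mathbf E\|(I-PP^T)X^T\|\le\Big(1+\sqrt{\tfrac N{N-1}}\Big)\sigma_{N+1}(X)+\frac{e\sqrt{2N}}N\|X\|_F\le\frac{6.3\|X\|_F}{\sqrt N}.$$

Thus $\bar C\|(I-PP^T)X^T\|^2\le\mu$ with probability at least $0.9$. Assume this event, which persists as $P$ grows.

Let $V$ be the subspace after $C_j$ has been processed. By (S.5) and (S.6),

$$\operatorname{dist}(w,V)\le2\sqrt{2\delta F}+\sqrt\mu\,\frac{\sqrt{2F}}{2N}=2.5\sqrt{2\delta F}.$$

In directions orthogonal to $V$, the curvature of $f_C$ is at most $1+\mu\le2$. The projection of $w$ onto $V$ therefore has error at most $12.5\,\delta F\le\epsilon F$.

Each grid point after the first contributes at most $10$ to $B$. The first contributes $O(\log N)$, since we may take $\kappa\le\tau\le N$. Finally $L_j\le2$, so (S.4) gives $K=O(N)$. ∎

## III Proof of Theorem 4.1

We first extend the path to complex $C$. We have $(\log\xi'')'(z)=-\tanh(z/2)$, whose modulus is at most one when $|\operatorname{Im}z|\le\pi/2$. For real $z$ and complex $|s|\le1/5$, it follows that

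$$|\xi''(z+s)-\xi''(z)|\le(e^{1/5}-1)\xi''(z)\le\xi''(z)/4.\tag{S.7}$$

Fix $C'\in[\bar C/2,\bar C]$, and let $w'=w_{C'}^*$ and $W=\nabla^2f_{C'}(w')\succeq I$. Note that $\|w'\|\le R$ and $R\ge2$. For complex $C$ with $|C-C'|<\bar C/(22R)$, the number $\lambda=C'/C-1$ satisfies $|\lambda|\le1/(10R)$. The optimality condition for $w'+p$ at $C$ is $p=\Phi(p)$, where

$$\Phi(p)=-W^{-1}\Big[\lambda(w'+p)+C'X^T\big(\xi'(Xw'+Xp)-\xi'(Xw')-\operatorname{diag}(\xi''(Xw'))Xp\big)\Big].$$

Use the norm $\|W^{1/2}p\|$ on $\mathbf C^n$. On its ball of radius $1/5$ we have $|x_i^Tp|\le1/5$. By (S.7), the derivative of $\Phi$ there has norm at most $|\lambda|+1/4\le1/2$. Also, $\Phi(0)$ has norm at most $|\lambda|R\le1/10$. Hence $\Phi$ is a contraction of the ball into itself.

The fixed point is holomorphic in $C$, being a uniform limit of holomorphic iterates. For real $C$ it is real, so it equals $w_C^*-w'$. By the identity theorem, the extensions for different $C'$ agree. Thus $w_C^*$ extends holomorphically, with norm at most $2R$, to all points within distance $\bar C/(22R)$ of the interval.

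After the interval is mapped to $[-1,1]$, this region contains the Bernstein ellipse of parameter $\varrho=e^{1/(6R)}$, because $\sinh(1/(6R))<2/(11R)$. A function analytic and bounded by $M$ in that ellipse differs on $[-1,1]$ from its degree-$N$ Chebyshev interpolant by at most $4M\varrho^{-N}/(\varrho-1)$. The Lebesgue constant of the nodes is at most $1+\frac2\pi\log(N+1)\le2N$ [16, Theorems 8.2 and 15.2].

Apply these facts to $a^Tw_C^*$ for each real unit vector $a$. The last iterates at the nodes are within $R\sqrt\delta$ of the solutions, and their interpolant takes values in the final subspace $V$. Hence

$$\operatorname{dist}(w_C^*,V)\le48R^2e^{-N/(6R)}+2NR\sqrt\delta\le\frac{\sqrt\epsilon}{2R}.$$

The objective error is then at most $\frac{1+\tau}2\cdot\frac\epsilon{8\tau}\le\epsilon/8$. On the other hand, $\frac\tau2\log2\le f_C(0)\le(2+\tau)f_C^*$ gives $f_C^*\ge1/6$. So the output is an $\epsilon$-path.

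Finally, $B\le(N+1)(5+\log((2+\tau)/\delta))=O(\sqrt\tau\log^2(\tau/\epsilon))$, and Theorem 3.1 gives the number of rounds. ∎

## IV Tools for the Lower Bounds

From here on, $e_j$ denotes the $j$th coordinate vector.

**IV.1 Exploring the Kernel of a Gaussian Matrix.**

LEMMA IV.1. *Let $\Gamma\in\mathbf R^{D\times(D+N)}$ be standard Gaussian, and let $\Pi$ project onto its kernel. Suppose an algorithm makes $k\le D-2$ adaptive products with $\Gamma$ or $\Gamma^T$. If $Q$ projects onto the span of the vectors that it multiplies by $\Gamma$, then*

$$\mathbf E\|Q\Pi\|_F^2\le\frac{kN}{D-k-1}.$$

*Proof.* Fix the algorithm's random seed. We construct decreasing subspaces $E_i\subset\mathbf R^{D+N}$ and $F_i\subset\mathbf R^D$ of codimension $i$. After $i$ products we reveal all of $\Gamma$ except its block $\Gamma_i:E_i\to F_i$, which will be standard Gaussian given what has been revealed.

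If the next product is with $\Gamma$, let $x$ be the normalized projection of the query onto $E_i$, and let $p=\Gamma_ix/\|\Gamma_ix\|$. If it is with $\Gamma^T$, let $p$ be the normalized projection of the query onto $F_i$, and let $x=\Gamma_i^Tp/\|\Gamma_i^Tp\|$. When a projection vanishes, use any unit vector of that subspace. Set $E_{i+1}=E_i\cap x^\perp$ and $F_{i+1}=F_i\cap p^\perp$. In the two cases,

$$\Gamma_i=\begin{bmatrix}\chi&b^T\\0&\Gamma_{i+1}\end{bmatrix}\qquad\text{or}\qquad\Gamma_i=\begin{bmatrix}\chi&0\\b&\Gamma_{i+1}\end{bmatrix}.$$

By rotation invariance, $\chi$, $b$ and $\Gamma_{i+1}$ are conditionally independent, and the last two are standard Gaussian. In the first case $\chi^2$ is chi-squared with $D-i$ degrees of freedom. The answer to the query does not involve $\Gamma_{i+1}$, so the induction continues.

Almost surely all the kernels have dimension $N$, and projection onto $E_{i+1}$ maps $\ker\Gamma_i$ bijectively onto $\ker\Gamma_{i+1}$. In the second case this map is the identity. In the first, its inverse is $z\mapsto z-(b^Tz/\chi)x$, which multiplies squared $N$-dimensional volume by $1+\|b'\|^2/\chi^2$. Here $b'$ is the projection of $b$ onto $\ker\Gamma_{i+1}$. The expected logarithm of this factor is at most $N/(D-i-2)$.

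Let $Z$ be an orthonormal basis of $\ker\Gamma$, and let $Q'$ project onto $E_k^\perp$. The composition of the $k$ maps is the projection onto $E_k$, which multiplies squared volume on $\ker\Gamma$ by $\det(I-Z^TQ'Z)$. Since $Q\preceq Q'$,

$$\mathbf E\|Q\Pi\|_F^2\le\mathbf E\operatorname{tr}(Z^TQ'Z)\le-\mathbf E\log\det(I-Z^TQ'Z)\le\frac{kN}{D-k-1}.\qquad∎$$

LEMMA IV.2. *Let $\beta=200$. There are universal $c_0>0$ and $N_0$ such that, for integers $N,T\ge N_0$ and $D=NT$, there are random matrices $G\in\mathbf R^{D\times(D+N)}$ and $A_0\in\mathbf R^{(D+N)\times N}$ with the following properties, where $\Pi$ projects onto $\ker G$.*

*(i) With probability at least $0.9$, $A_0A_0^T\preceq I+G^TG$, $\|G\|\le\beta T$ and $\|A_0\|\le\sqrt T$.*

*(ii) An algorithm that knows $A_0$ and makes at most $c_0NT$ products with $G$ or $G^T$ has probability at most $0.2$ of finding $z_1,\dots,z_N$ with*

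$$\|z_j\|\le5,\qquad\|\Pi(z_j-A_0e_j)\|\le\frac1{8\beta},\qquad\forall j.\tag{S.8}$$

*Proof.* Take $G=\sqrt{T/N}\,\Gamma$ and $A_0=\Omega/(2\beta\sqrt N)$, with $\Gamma,\Omega$ independent standard Gaussian matrices. By [8, Propositions 10.1 and 10.2], for fixed $M_1,M_2$,

$$\mathbf E\|M_1\Omega M_2\|\le\|M_1\|\|M_2\|_F+\|M_1\|_F\|M_2\|,$$

$$\mathbf E\|\Gamma^+\|_F^2=\frac D{N-1},\qquad\mathbf E\|\Gamma^+\|\le\frac{e\sqrt{D+N}}N.$$

Consequently, the four quantities

$$\frac{\|G\|}T,\qquad\frac{\|\Omega\|}{\sqrt{NT}},\qquad\frac{\|\Pi\Omega\|}{\sqrt N},\qquad\frac{\|(G^+)^T\Omega\|}{\sqrt N}$$

have expectations at most $3,3,2,6$. All are at most $\beta$ with probability at least $0.93$. Further, $\|\Pi\Omega\|_F^2$ is chi-squared with $N^2$ degrees of freedom, so for large $N_0$ we have $\|\Pi A_0\|_F\ge\sqrt N/(4\beta)$ with probability at least $0.99$. Let $\mathcal E$ be the intersection of these events. On $\mathcal E$, the identity $y=\Pi y+G^+Gy$ gives $\|A_0^Ty\|\le(\|y\|+\|Gy\|)/2$. This proves (i).

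For (ii), let the algorithm also multiply each $z_j$ by $G$, so that $Qz_j=z_j$ in Lemma IV.1. If $\mathcal E$ and (S.8) hold, then

$$\frac N{32\beta^2}\le\|\Pi A_0\|_F\Big(\|\Pi A_0\|_F-\frac{\sqrt N}{8\beta}\Big)\le\sum_jz_j^T\Pi A_0e_j\le\frac52\sqrt N\,\|Q\Pi\|_F.$$

Thus $\|Q\Pi\|_F^2\ge N/(80\beta^2)^2$. The total number of products is at most $(c_0+1/T)D$. By Lemma IV.1 and Markov's inequality, this has probability at most $0.1$ when $c_0$ and $1/N_0$ are small enough. ∎

**IV.2 Placing Many Right-hand Sides on One Path.** We may assume $\bar C=1$, after replacing $X$, $\xi_i(z)$ and $C$ by $\sqrt{\bar C}X$, $\bar C\xi_i(z/\sqrt{\bar C})$ and $C/\bar C$.

For $\zeta\in[0,1]$, a *$\zeta$-driver* consists of a problem (2.1) with data $X_0$ satisfying Assumption 1, a matrix $H$ with $N$ columns and $\|H\|\le2$, and parameters $C_1,\dots,C_N\in[1/2,1]$. We require that its solution $u^j$ at $C_j$ satisfy

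$$\|H^Tv^j+e_j\|\le\zeta,\qquad v^j=\xi'(X_0u^j).$$

Given matrices $A$ and $G$, we extend the driver to

$$f_C(u,y)=\frac{\|u\|^2+\|y\|^2}2+C\sum_i\xi_i\big((X_0u+HA^Ty)_i\big)+C\sum_k\psi\big((Gy)_k\big).\tag{S.9}$$

Here $\psi$ is convex and differentiable with $s\psi'(s)\ge\min\{s^2,|s|\}$. The matrix $G$ may be absent, in which case $\Pi=I$.

LEMMA IV.3. *Suppose $AA^T\preceq\eta^2(I+G^TG)$ with $\eta\le1/4$. The minimizer of (S.9) at $C=C_j$ satisfies $\|y\|\le2\eta$ and $\Pi y=C_j\Pi A\rho$ for some $\rho$ with $\|\rho-e_j\|\le\zeta+8\eta^2$.*

*Proof.* Let $v=\xi'(X_0u+HA^Ty)$, $\Delta=v-v^j$ and $\rho=-H^Tv$. The optimality conditions give

$$u-u^j=-CX_0^T\Delta,\qquad y/C+G^T\psi'(Gy)=A\rho.$$

The second gives the formula for $\Pi y$. The first, with (S.1), gives $\|\Delta\|^2\le\Delta^THA^Ty$.

Let $\nu^2=\|y\|^2+\|Gy\|^2$, so that $\|A^Ty\|\le\eta\nu$. Multiplying the second condition by $y^T$, and using $|(Gy)_k|\le\nu$, we get

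$$\frac{\nu^2}{\max\{1,\nu\}}\le y^TA\rho=-y^TAH^Tv^j-\Delta^THA^Ty\le2\eta\nu.$$

As $2\eta<1$, this forces $\nu\le2\eta$. Then $\|\Delta\|\le2\eta\nu\le4\eta^2$ and $\|H^T\Delta\|\le8\eta^2$. ∎

COROLLARY IV.1. *There is a universal $\eta_0\in(0,1/4]$ with the following property. Fix an $\eta_0$-driver and $0<\eta\le\eta_0$. Take $G$ and $A=\eta A_0$ from Lemma IV.2, with $N,T\ge N_0$. Suppose that, whenever the inequalities in (i) hold, an algorithm knowing $A_0$ finds all the minimizers of (S.9) at $C_1,\dots,C_N$ within distance $\eta_0\eta$, with probability at least $2/3$. Then its budget of products with $G$ and $G^T$ exceeds $c_0NT$.*

*Proof.* Let $z_j$ be the $y$-part of the $j$th output, divided by $C_j\eta$. Property (i) implies $\|\Pi A_0\|\le1$. With probability at least $0.6$, Lemma IV.3 therefore gives

$$\|z_j\|\le4+2\eta_0,\qquad\|\Pi(z_j-A_0e_j)\|\le3\eta_0+8\eta_0^2,\qquad\forall j.$$

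For small $\eta_0$ this implies (S.8), and (ii) applies. ∎

## V Proof of Theorem 3.3

**The driver.** Let $M=N+1$ be a power of two. Let $h_0,\dots,h_N$ be the orthonormal columns of a Hadamard matrix, with entries $\pm1/\sqrt M$ and $h_0=\mathbf 1/\sqrt M$. Set $X_0=h_0$, $H=[h_1,\dots,h_N]$ and $t_j=8M+4j$.

Let $\omega_i$ interpolate the values $\omega_i(t_j)=(h_j)_i$ linearly, and be constant on either side of $[t_1,t_N]$. Define the losses by

$$\xi_i'\Big(\frac t{\sqrt M}\Big)=\frac{t-36M}{2\sqrt M}-\omega_i(t),\qquad\min\xi_i=0.$$

Since $|\omega_i'|\le1/(2\sqrt M)$, the slope of $\xi_i'$ lies in $[0,1]$, so Assumption 1 holds. Moreover,

$$\xi'(t_jh_0)=\tfrac12(t_j-36M)h_0-h_j.$$

Thus $t_j$ is the solution at $C_j=2t_j/(36M-t_j)\in[1/2,1]$, and we have a driver with $\zeta=0$.

The function $\xi_i'(t/\sqrt M)$ vanishes at some $t\in[0,36M+2]$ and has modulus at most $(18M+1)/\sqrt M$ between $0$ and that point. Hence $\sum_i\xi_i(0)\le(37M)^2/2$. With $\psi(s)=s^2/2$, every $\epsilon$-path of (S.9) is therefore within distance $37M\sqrt\epsilon$ of the exact path.

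**First family.** Take $G$ and $A=\eta_0A_0$ from Lemma IV.2. When (i) holds, the data matrix satisfies

$$X=\begin{bmatrix}h_0&HA^T\\0&G\end{bmatrix},\qquad\|X\|\le2\beta T,\qquad\|X\|_F^2\le8\beta^2NT^3.$$

A product with $X$ or $X^T$ takes one with $G$ or $G^T$. By Corollary IV.1, more than $c_0NT$ products are needed if $37M\sqrt\epsilon\le\eta_0^2$.

**Second family.** Suppose $\eta\equiv3000M\sqrt\epsilon\le1/20$. Omit $G$, and take $A=\eta\Gamma/(3\sqrt N)$ with $\Gamma\in\mathbf R^{N\times N}$ standard Gaussian. For large $N$, we have $\|A\|\le\eta$ with probability at least $0.9$. In that case $\|X\|^2\le2$ and $\|X\|_F^2\le1+N\eta^2$.

By Lemma IV.3, an $\epsilon$-path determines each column of $A$ within $8\eta^3+74M\sqrt\epsilon\le\eta/20$. It thus determines $\Gamma$ within $0.15N$ in Frobenius norm. After at most $N/2$ products, however, the construction in Lemma IV.1 leaves a conditionally standard Gaussian square block of side at least $N/2$. Its squared distance from any fixed matrix stochastically dominates a chi-squared variable with at least $N^2/4$ degrees of freedom. The probability of such an estimate therefore tends to zero. For large $N$, more than $N/2$ products are needed.

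**Parts (a) and (b).** Choose $N=\Theta(\epsilon^{-1/2})$ satisfying the accuracy conditions of both families. For $\epsilon\le c$ it exceeds any required constant.

For (a), let $T=\lfloor\sqrt\kappa/(2\beta)\rfloor$. If $T\ge N_0$, use the first family. Otherwise $\kappa=O(1)$, and the second family gives the bound.

For (b), let $T=\lfloor(\tau/(8\beta^2N))^{1/3}\rfloor$. If $T\ge N_0$, the first family gives $\Omega(N^{2/3}\tau^{1/3})=\Omega((\tau/\epsilon)^{1/3})$. Otherwise $\tau=O(\epsilon^{-1/2})$, so $(\tau/\epsilon)^{1/3}=O(\epsilon^{-1/2})$. Use the second family with $N$ of order $(\tau/\epsilon)^{1/3}$ instead. A sufficiently small constant factor ensures both $\eta\le1/20$ and $1+N\eta^2\le\tau$.

**Part (c).** Choose $N=\Theta(\epsilon^{-1/2})$ with $37M\sqrt\epsilon\le1/40$. Omit $G$, and run the algorithm with $A=0\in\mathbf R^{N\times N}$. Suppose it makes at most $N/2$ products.

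Choose a unit vector $q$ orthogonal to the $y$-parts of all vectors multiplied by $X$. The vectors $H^Tv$, over all $v$ multiplied by $X^T$, span a space of dimension at most $N/2$. Some $e_j$ has a projection of squared norm at least $1/2$ onto its orthogonal complement. Let $b$ be this projection, normalized.

The two problems with $A=\pm qb^T/4$ have $\|X\|_F^2\le2$ and give the same answers as $A=0$. By Lemma IV.3 with $\eta=1/4$, their solutions at $C_j$ satisfy

$$\pm q^Ty=\frac{C_j}4\,b^T\rho\ge\frac18\Big(\frac1{\sqrt2}-\frac12\Big)>\frac1{40}.$$

The common output cannot be within $1/40$ of both. ∎

## VI Proof of Theorem 4.2

**A logistic driver.** Let $u=(u_1,u_2)$ and $R=\Lambda(N+1)$, where $\Lambda\ge1000$ is a universal integer chosen below. Take $R^2$ copies of each of the instances $(1/R,0)$ and $(0,2/R)$. With these alone, the solution is $R(a,b)$, where

$$a(1+e^a)=C,\qquad b(1+e^{2b})=2C.$$

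Both $a$ and $b$ increase with $C$. To within $10^{-3}$, $(a,b)$ equals $(0.222,0.337)$ at $C=1/2$ and $(0.401,0.521)$ at $C=1$.

Add $N$ *switching instances* $(-1/2,\theta_i/2)$, where $\theta_i=0.7+0.05\,i/(N+1)$. They change the gradient by at most $N$, and hence the solution by at most $N\le10^{-3}R$. So $u_2\ge0.3R$ on $[1/2,1]$, and the continuous ratio $u_1/u_2$ starts below $0.7$ and ends above $0.75$. Choose $C_j$ at which it equals $\theta_j+0.025/(N+1)$.

At $C_j$, the margin of the $i$th switching instance is

$$\frac{0.025\,u_2}{N+1}\Big(i-j-\frac12\Big),\qquad\text{where}\quad\frac{0.025\,u_2}{N+1}\ge\frac\Lambda{200}.$$

Its value of $-\xi'$ is therefore within $\exp(-\Lambda|i-j-\frac12|/200)$ of $1$ if $i\le j$, and of $0$ if $i>j$.

Let the row of $H$ for this instance be $(e_i-e_{i-1})^T$, with $e_0=0$, and let all other rows vanish. Then $\|H\|\le2$ and $\sum_{i\le j}(e_i-e_{i-1})=e_j$. The errors are bounded by a geometric series independent of $N$. For a large enough $\Lambda$, we have an $\eta_0$-driver.

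**The remaining instances.** Take $G$ and $A=\eta A_0$ from Lemma IV.2, with $\eta=\eta_0/\sqrt T$, and assume the inequalities in (i). The rows of $HA^T$ have norm at most $2\|A\|\le1/2$, and those of $X_0$ have norm at most $5/8$. So the extended driver instances lie in the unit ball.

Let $m=\beta^2T^2$. For each row $g^T$ of $G$, add $3m$ copies of each of the instances $(0,\pm g/\sqrt m)$. These also lie in the unit ball. They produce the last term of (S.9), with

$$\psi'(s)=3\sqrt m\,\tanh\frac s{2\sqrt m}.$$

Since $3\tanh x\ge2x$ on $[0,1]$, and $\psi'$ is odd and increasing, we have $s\psi'(s)\ge\min\{s^2,|s|\}$.

The number of instances is $2R^2+N+6mNT=O(N^2+NT^3)$. Choose $N=\lfloor c_1l^{1/2}\rfloor$ and $T=\lfloor c_1l^{1/6}\rfloor$, with $c_1$ small enough that this number is at most $l$. Add zero instances to reach exactly $l$. For large $l$, we have $N,T\ge N_0$.

As $f_C^*\le l\log2$, an $\epsilon$-path is within $\sqrt{2\epsilon l}$ of the exact path. For $\epsilon\le c\,l^{-7/6}$ this is at most $\eta_0^2/\sqrt T=\eta_0\eta$. Each product with the data matrix or its transpose takes one product with $G$ or $G^T$. By Corollary IV.1, the budget exceeds $c_0NT=\Omega(l^{2/3})$. ∎
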